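\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\rank}{rank}

\title{Multiplications and Divisions in Fast Derivatives\\ for Multilinear Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aronov calculates all $2^n$ derivatives of a multilinear polynomial in three steps, with about $3\cdot2^n$ multiplications and divisions, and argues that each step is minimal. We ask how many such operations the whole task needs when additions, subtractions and multiplications by constants are free. For subtraction-free programs that are linear in the coefficients, with square roots allowed at unit cost, the answer is $(5/2+o(1))2^n$, and one square root suffices. Unrestricted programs need at least $(5/4-o(1))2^n$ operations, so all derivatives cost a constant factor more than the value alone. Without divisions and roots, $(6+o(1))2^n$ multiplications suffice if subtraction is allowed, whereas exactly $n2^{n-1}$ are needed in the subtraction-free case.
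\end{abstract}
\tableofcontents

\section{Introduction}

A multilinear polynomial (MP) in $n$ variables and its derivatives are
\begin{equation}\label{eq:task}
 a(x)=\sum_{T\subseteq[n]}r_Tx^T,\qquad
 d_S=\sum_{T\supseteq S}r_Tx^{T\setminus S}\quad(S\subseteq[n]).
\end{equation}
We identify subsets of $[n]$ with binary vectors, and write $x^v=\prod_i x_i^{v_i}$ and $N=2^n$. The task is to calculate all $d_S$ from $r$ and $x$. The $d_S$ are also the coefficients of the shifted polynomial $a(z+x)$.

Shifting one variable at a time, as in Yates's algorithm \cite{Yates}, takes $nN/2$ multiplications. Aronov \cite{Aronov} multiplies the coefficients by monomials, forms partial sums with his $FMPD$ algorithm, and divides by the same monomials. This takes $3N-n-4$ multiplications and divisions. His minimality arguments treat the three steps separately. We study the task as a whole, and also ask whether the divisions, which fail when some $x_i=0$, are needed for a linear count.

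\begin{definition}
A \emph{program} is a straight-line program with real constants and operations $+,-,\times,/,\sqrt{\ }$. It must calculate \eqref{eq:task} on a nonempty open set of inputs on which all divisors are nonzero and all radicands are positive. Its \emph{cost} is the number of multiplications, divisions and square roots, not counting multiplications and divisions by constants.

A program is \emph{subtraction-free} if it has no subtractions and only positive constants. It is \emph{linear} if each of its variables is a scalar or a form. A \emph{scalar} is calculated from $x$ and constants only. A \emph{form} is an input $r_T$, a sum or difference of forms, or a form multiplied or divided by a scalar.
\end{definition}

Both algorithms above are linear and subtraction-free. The table gives bounds on the minimal cost. Entries without a citation are proved here.

\begin{center}
\begin{tabular}{|l|c|c|}
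\hline
Programs & Lower bound & Upper bound\\
\hline
subtraction-free, linear & $(5/2-o(1))N$ & $5N/2+n$\\
subtraction-free, linear, no roots & $(5/2-o(1))N$ & $3N-n-4$ \cite{Aronov}\\
linear & $3N/2-2$ & $5N/2+n$\\
unrestricted & $5N/4-3/2$ & $5N/2+n$\\
$+,-,\times$ only & $5N/4-3/2$ & $(6+o(1))N$\\
$+,\times$ only, positive constants & $nN/2$ & $nN/2$ \cite{Yates}\\
\hline
\end{tabular}
\end{center}

The main result is the lower bound in the first row. The leading constants in the four middle rows remain undetermined. The only earlier lower bound we know for the whole task is $N-1$. This is the exact cost of the value $a(x)$, by Pan's substitution method (see \cite{BCS}) and Horner's rule.

For one variable, the three-step scheme is due to Shaw and Traub \cite{ST}. De Jong and van Leeuwen \cite{JL} observed that about half of its table of powers is enough, and Section~\ref{sec:alg} adapts their idea. Aho, Steiglitz and Ullman \cite{ASU} reduced the univariate task to one polynomial product, but doing this in each variable still costs order $nN$. Work on the number of additions in the partial sums, such as \cite{BF,Tomar}, concerns the step that is free here.

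\section{Algorithm for Derivatives Calculation with One Square Root}\label{sec:alg}

Let $Z$ be the $N\times N$ matrix with $Z[S,T]=1$ if $S\subseteq T$ and $Z[S,T]=0$ otherwise. With $q_T=r_Tx^T$, Aronov's three steps express the identity
\begin{equation}\label{eq:three}
 d_S=x^{-S}(Zq)_S .
\end{equation}
$FMPD$ applies $Z$ with $nN/2$ additions.

A common factor of all the monomials cancels in \eqref{eq:three}. Suppose $x_1\cdots x_n>0$, and put $\sigma=\sqrt{x_1\cdots x_n}$ and $u_T=x^T/\sigma$. Then $u_{[n]\setminus T}=1/u_T$, so the entries with $n\notin T$ suffice for multiplying or dividing by any $u_T$ in one operation. The algorithm is:
\begin{enumerate}
\item Calculate $\sigma$, the $u_T$ with $n\notin T$, and all $r_Tu_T$.
\item Apply $FMPD$ to the numbers $r_Tu_T$.
\item Divide the partial sum with index $S$ by $u_S$.
\end{enumerate}
The number $\sigma$ costs $n$ operations. Each of the $N/2$ table entries costs one, starting from $u_\emptyset=1/\sigma$. The total is $5N/2+n$.

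\section{Operation Number in Subtraction-Free Calculation}

\begin{theorem}\label{th:main}
Let a subtraction-free linear program have $E$ counted operations that produce forms and $K$ that produce scalars. Then
\[
 E\ge(2-o(1))N,\qquad E+K\ge(5/2-o(1))N .
\]
If it takes no square roots, then also $2E+K\ge(5-o(1))N$.
\end{theorem}

Thus the algorithm of Section~\ref{sec:alg} is asymptotically optimal in this class. Aronov's algorithm has $E\sim2N$ and $K\sim N$. Within this class and without roots, its table can be shortened by a constant fraction only at the price of a constant fraction more operations on forms.

The proof groups the inputs and outputs by the common factor used to scale them. Lemma~\ref{lem:table} shows that a short table forces a flow of high rank between the groups. Lemmas~\ref{lem:cut} and~\ref{lem:count} bound this rank in terms of $E-2N$. We may assume that $E\le3N$ and that $n$ is large. All $o(\cdot)$ estimates are uniform.

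\subsection{Rank and table size}

For families $X,Y$ of subsets, $Z[X,Y]$ is the submatrix with rows $X$ and columns $Y$, and $\overline X$ is the family of subsets not in $X$. The following proof uses standard monomials of finite point sets; compare \cite{ARS}.

\begin{lemma}\label{lem:table}
Let $\mathcal T\subset\mathbb Q^n$ be finite. Let $A_p,B_p$ be families of subsets of $[n]$, with the $A_p$ pairwise disjoint. Suppose that each $B_p$ is sent into $\mathcal T$ by some map $T\mapsto(\pm T_i+c_i)_{i\le n}$. Then
\[
 \sum_p\bigl(|A_p|-\rank Z[\overline{B_p},A_p]\bigr)\le|\mathcal T|,\qquad
 \sum_p\bigl(|A_p|-\rank Z[A_p,\overline{B_p}]\bigr)\le|\mathcal T| .
\]
\end{lemma}

\begin{proof}
Order the subsets by size, breaking ties arbitrarily. Let $M$ consist of those $S$ for which the function $v\mapsto v^S$ on $\mathcal T$ is not a linear combination of earlier ones. These functions are independent, so $|M|\le|\mathcal T|$.

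A substitution $v_i=\pm T_i+c_i$ changes a multilinear monomial only by a sign and terms of lower degree. Hence, for $S\notin M$, the function $T\mapsto\prod_{i\in S}T_i=Z[S,T]$ is a combination of earlier ones on $B_p$.

The $p$th term of the first sum is the dimension of the space of vectors $f$ supported on $A_p$ such that $g=Zf$ is supported on $B_p$. M\"obius inversion gives
\[
 f_S=(-1)^{|S|}\sum_{T\in B_p}Z[S,T](-1)^{|T|}g_T .
\]
For $S\notin M$, the coordinate $f_S$ is therefore a fixed linear combination of earlier coordinates. The dimension is thus at most $|A_p\cap M|$, and we sum over $p$. The second inequality follows by complementing all subsets, since $Z[S,T]=Z[[n]\setminus T,[n]\setminus S]$.
\end{proof}

\subsection{The diagram of a program}

Choose reals $w_1,\dots,w_n$ linearly independent over $\mathbb Q$, put $x_i=s^{w_i}$, and let $s\to\infty$. By analyticity, the program is correct for all positive $x$. As nothing cancels, each scalar equals $(c+o(1))x^v$ with $c>0$ and $v\in\mathbb Q^n$. Free operations create no new exponent $v$. So the set $\mathcal V$ of exponents has at most $K+n+1$ elements.

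Substitute $r_T=x^{-T}q_T$. Each form becomes
\[
 x^{-p}\sum_T(c_T+o(1))q_T ,
\]
with $c_T\ge0$ not all zero. Call $p\in\mathbb Q^n$ its \emph{potential}. The input $r_T$ has potential $T$, and the output $d_S$ has potential $S$.

Draw a node for each form, with arrows from the forms that are its operands. In a sum of forms of different potentials, delete the arrow from the dominated summand. The remaining arrows of sums have weight $1$. Multiplication or division by a scalar $(c+o(1))x^v$ gives weight $c$ or $1/c$. The weight of a path is the product of the weights of its arrows. By induction, the coefficient $c_T$ at a node is the total weight of the paths to it from $r_T$. By \eqref{eq:three},
\begin{equation}\label{eq:paths}
 \text{the paths from $r_T$ to $d_S$ have total weight }Z[S,T].
\end{equation}

A \emph{jump} is an arrow whose tail and head have different potentials. We say that it leaves the first potential and enters the second. There are at most $E$ jumps, and each changes the potential by an element of $\pm\mathcal V$. The \emph{label} of a jump is the intersection of all $T$ such that a path from $r_T$ contains it. By \eqref{eq:paths}, the successive labels on a path from $r_T$ to $d_S$ satisfy
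\begin{equation}\label{eq:labels}
 T\supseteq L_1\supseteq L_2\supseteq\dots\supseteq S .
\end{equation}

Put $D=\lceil n^{1/4}\rceil$. Call $U\subseteq[n]$ \emph{good} if $\bigl||U|-n/2\bigr|\le n^{2/3}$, at most $D$ jumps have label $U$, and at most $D$ jumps have an end at potential $U$. The number of good sets is $G=N-o(N)$. Every other potential is called a \emph{hub}.

\subsection{Exits and entries}

Fix a good $U$. Consider the potential $U$ and all good potentials at the ends of jumps labelled $U$. At most $D(2D+1)=O(\sqrt n)$ jumps have an end at one of these. For each such jump with label $L\subsetneq U$, choose an element of $U\setminus L$, and let $S_U$ consist of the chosen elements. For each such jump with label $L\supsetneq U$, delete an element of $L\setminus U$ from $[n]$, and let $T_U$ be what remains. Then $S_U\subseteq U\subseteq T_U$, and both $S_U$ and $T_U$ are hubs because of their sizes.

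By \eqref{eq:labels} and induction along the path, every path from $r_U$ to $d_{S_U}$ uses only jumps labelled $U$ until it first reaches a hub. Mark the last jump that leaves potential $U$ in this initial part. Some jump $e_U$ is marked on paths of total weight at least $1/D$. Call it the \emph{exit} of $U$.

Likewise, every path from $r_{T_U}$ to $d_U$ uses only jumps labelled $U$ from its last departure from a hub onwards. Mark the first jump that enters potential $U$ in this final part. Some jump $e'_U$, the \emph{entry} of $U$, is marked on paths of total weight at least $1/D$.

Exits and entries are $2G$ different jumps. This proves $E\ge(2-o(1))N$.

Let $\varphi_U(S,T)$ be the total weight of the paths from $r_T$ to $d_S$ that use $e'_U$ and later $e_U$. Call a good $U$ \emph{exceptional} if $\varphi_U(S,T)>2^{-n/2}$ for some $S,T$.

\begin{lemma}\label{lem:relay}
There are $o(N)$ exceptional sets.
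\end{lemma}

\begin{proof}
Let $\alpha_T(e)$ be the total weight of the paths from $r_T$ that end with $e$. Let $\omega_S(e)$ be that of the paths from the head of $e$ to $d_S$. Always $\alpha_T(e)\omega_S(e)\le1$, whereas
\[
 \alpha_U(e_U)\omega_{S_U}(e_U)\ge1/D,\qquad \alpha_{T_U}(e'_U)\omega_U(e'_U)\ge1/D .
\]
Hence $\omega_S(e_U)\le D\omega_{S_U}(e_U)$ and $\alpha_T(e'_U)\le D\alpha_{T_U}(e'_U)$. Now $\varphi_U(S,T)$ is $\alpha_T(e'_U)\omega_S(e_U)$ times a factor independent of $S$ and $T$. Thus $\varphi_U(S,T)\le D^2\varphi_U(S_U,T_U)$.

A path has at most $n+1$ different labels, so $\sum_U\varphi_U(S,T)\le n+1$ for each fixed pair $(S,T)$. There are only $(n+1)^{O(\sqrt n)}$ possible pairs $(S_U,T_U)$. Therefore $\sum_U\max_{S,T}\varphi_U(S,T)\le2^{o(n)}$, and at most $2^{n/2+o(n)}$ sets are exceptional.
\end{proof}

\subsection{Cuts}

For a hub $p$, put
\[
 A_p=\{U: e_U\text{ enters }p\},\qquad A'_p=\{U: e'_U\text{ leaves }p\},\qquad B_p=A_p\cup A'_p .
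\]
We consider only hubs with $B_p\ne\emptyset$. Each good set lies in at most one $A_p$ and at most one $A'_p$. Define two sets of jumps.
\begin{itemize}
\item $C_p$ consists of the jumps that leave $p$ and are not entries and, for each $V\in B_p$, the jumps other than $e_V$ that leave $V$ and have a label contained in $V$.
\item $C'_p$ consists of the jumps that enter $p$ and are not exits and, for each $V\in B_p$, the jumps other than $e'_V$ that enter $V$ and have a label containing $V$.
\end{itemize}

\begin{lemma}\label{lem:cut}
We have
\[
 \sum_p\rank Z[\overline{B_p},A_p]\le\sum_p|C_p|+o(N),\qquad
 \sum_p\rank Z[A'_p,\overline{B_p}]\le\sum_p|C'_p|+o(N).
\]
\end{lemma}

\begin{proof}
We prove the first inequality. The second is obtained by reading paths backwards and complementing the subsets.

First we remove redundant rows. Let $t_0,\dots,t_1$ be the $h=O(n^{2/3})$ integers within $n^{2/3}$ of $n/2$. Rows with $|S|>t_1$ are zero. If $|S|=k<t_0-h$ and $t_0-h\le j<t_0$, then
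\[
 \sum_{S'\supseteq S,\ |S'|=j}Z[S',T]=\binom{|T|-k}{j-k}Z[S,T].
\]
As functions of $|T|\in\{t_0,\dots,t_1\}$, these $h$ binomial coefficients are a common nonvanishing factor times polynomials of degrees $0,\dots,h-1$. So they span the constant function, and row $S$ is a combination of the rows $S'$. None of the $S'$ is in $B_p$. We may therefore keep only the rows with $t_0-h\le|S|\le t_1$.

Also delete row $p$ if it is present. Only $o(N)$ hubs are subsets, so this changes the sum of the ranks by $o(N)$. Call the resulting matrix $Z_p$. Each of its rows and columns has at most $(n+1)^{2h}$ ones, so its operator norm is at most $2^{o(n)}$.

Take a column $T$ and a row $S$ of $Z_p$, and a path from $r_T$ to $d_S$ that avoids $C_p$. It has a first jump because $S\ne T$. By \eqref{eq:labels}, this jump is $e_T$, which enters $p$. Since $S\ne p$, there is a second jump, which must be $e'_V$ for some $V\in A'_p$. Since $S\ne V$, there is a third jump. Its label is contained in $V$, so it is $e_V$.

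Enlarge $C_p$ by the exits of the exceptional $V\in B_p$, and let $k_p$ be its new size. By Lemma~\ref{lem:relay}, $\sum_pk_p\le\sum_p|C_p|+o(N)$. Group the paths that meet the enlarged set by the first jump in which they meet it. Each group contributes a matrix of rank at most one to $Z_p$. The other paths contribute at most $2^{2h}2^{-n/2}Z[S,T]$ to entry $(S,T)$, since each uses $e'_V$ and then $e_V$ for a nonexceptional $V$ between $S$ and $T$. Thus $Z_p$ is within $2^{-n/2+o(n)}$ in norm of a matrix of rank at most $k_p$.

We pass to the exact rank by an integrality argument, as in \cite{Luck}. Let $\rho=\rank Z_p$. The squared product of the nonzero singular values is the sum of the squared $\rho\times\rho$ minors, so it is at least $1$. If $\rho>k_p$, this gives
\[
 1\le 2^{o(n)\rho}\,2^{-(n/2-o(n))(\rho-k_p)} .
\]
Hence $\rho\le k_p+o(1)|A_p|$. Summing over $p$ finishes the proof.
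\end{proof}

Call an exit \emph{indirect} if it does not enter a hub, and an entry indirect if it does not leave a hub. Let $I$ be the number of indirect exits and entries. Then $\sum_p(|A_p|+|A'_p|)=2G-I$.

\begin{lemma}\label{lem:count}
$\sum_p(|C_p|+|C'_p|)\le4E-8G-I$.
\end{lemma}

\begin{proof}
Charge the tail of a jump once for each $C_p$ containing the jump, and its head once for each such $C'_p$. An end at a hub has charge at most $1$. An end at a good potential has charge at most $2$. Define the \emph{saving} of an end as $2$ minus its charge. It suffices to show that, for each good $U$, the ends of jumps labelled $U$ save at least $8$, plus $1$ for each of $e_U,e'_U$ that is indirect.

The tail of $e_U$ saves $2$. If $e_U$ enters a hub, its head saves $2$ as well. Otherwise it enters a good $V\ne U$. Take a path on which $e_U$ is marked, and let $\hat e$ be the next jump. It has label $U$, leaves $V$, and does not enter $U$. If $U\not\subseteq V$, the tail of $\hat e$ saves $2$. If $U\not\supseteq V$, the head of $e_U$ saves $2$. At least one of these holds. Moreover, the jump with which the path first reaches a hub has label $U$, and its head saves at least $1$. So the exit yields $4$, or $5$ if it is indirect.

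Symmetrically, the entry yields $4$, or $5$ if it is indirect. In the latter case we use the preceding jump $\hat e'$, which does not leave $U$.

No end is used twice. At potential $U$, and also at hubs, one argument uses a head and the other a tail. At other good potentials, the first uses the head of $e_U$ or the tail of $\hat e$, and the second uses the tail of $e'_U$ or the head of $\hat e'$. These differ because $\hat e\ne e'_U$ and $\hat e'\ne e_U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\mathcal T$ satisfy the hypothesis of Lemma~\ref{lem:table} for the families $B_p$. Apply its first inequality to the $A_p$ and its second to the $A'_p$. By Lemmas~\ref{lem:cut} and~\ref{lem:count},
\[
 2|\mathcal T|\ge(2G-I)-(4E-8G-I)-o(N)=10N-4E-o(N).
\]
Every $U\in B_p$ is joined to $p$ by a jump, so $U-p\in\pm\mathcal V$. Taking $\mathcal T=\mathcal V\cup(-\mathcal V)$, of size at most $2(K+n+1)$, gives $E+K\ge(5/2-o(1))N$.

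Without square roots, all exponents and potentials are integer vectors. Take $\mathcal T=\mathcal V\bmod2\subseteq\{0,1\}^n$, of size at most $K+n+1$. The map $U\mapsto(U-p)\bmod2$ sends $B_p$ into $\mathcal T$, and its $i$th coordinate is $U_i$ or $1-U_i$. This gives $2E+K\ge(5-o(1))N$.
\end{proof}

\section{Operation Number in Unrestricted Calculation}

With subtraction, the diagram above loses its positivity. We use instead Strassen's reduction to quadratic terms \cite{Strassen}. We then substitute matrices for variables, in the spirit of Koszul flattenings \cite{LO}.

\begin{theorem}
Every program has cost at least $5N/4-3/2$. Every linear program has cost at least $3N/2-2$.
\end{theorem}

\begin{proof}
Let $R$ be the cost. Let $\partial_i$ be differentiation on the $N$-dimensional space of MPs, and put $\ell(x)=\sum_ix_i\partial_i$. The output vector is $\exp(\ell(x))r$.

Expand all variables of the program at a point $(x^0,r^0)$ of its open set, in the increments $(\xi,\eta)$. Write $u_1$ for the linear part of a variable $u$. The operations $y=uv$, $y=u/v$ and $y=\sqrt u$ introduce one new quadratic term each, namely $u_1v_1$, $y_1v_1$ and $y_1^2$. So all quadratic parts lie in the span of $R$ products of linear functions. The quadratic part of the output is
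\[
 \exp(\ell(x^0))\,\ell(\xi)\bigl(\eta+\tfrac12\ell(\xi)r^0\bigr).
\]
Multiply by $\exp(-\ell(x^0))$ and replace $\eta$ by $\eta-\frac12\ell(\xi)r^0$. We obtain vectors $c_j\in\mathbb R^N$ and linear functions with
\[
 \ell(\xi)\eta=\sum_{j=1}^Rc_j\bigl(\lambda_j(\xi)+\mu'_j(\eta)\bigr)\bigl(\lambda'_j(\xi)+\mu_j(\eta)\bigr).
\]
The span of the $c_j$ contains the images of all $\partial_i$, so it has dimension at least $N-1$. Let $\delta$ be the dimension of the span of the products $\mu_j\mu'_j$. Setting $\xi=0$ gives $\sum_jc_j\mu_j\mu'_j=0$, and hence $\delta\le R-N+1$. In a linear program one factor of each product depends only on $\xi$, so $\delta=0$.

Choose a basis among the $\mu_j\mu'_j$, and set one factor of each basis element to zero. This defines a subspace $W$ of dimension at least $N-\delta$ on which every $\mu_j\mu'_j$ vanishes. After exchanging factors where necessary, all $\mu'_j$ vanish on $W$. Taking bilinear parts gives
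\begin{equation}\label{eq:bil}
 \ell(\xi)\eta=\sum_{j=1}^Rc_j\lambda_j(\xi)\mu_j(\eta)\qquad(\eta\in W).
\end{equation}
If $\lambda_j=0$, replace $(\lambda_j,\mu_j)$ by $(\xi_1,0)$. The common kernel of the $\mu_j$ on $W$ consists of constant polynomials. So the map $(\mu_j)_j$ has rank at least $N-\delta-1$ on $W$.

Take anticommuting real $m\times m$ matrices $\gamma_1,\dots,\gamma_n$ whose squares are the identity, for example the generators of a Clifford algebra in its regular representation. The $\partial_i$ commute and have square zero. Hence $\Gamma=\sum_i\gamma_i\otimes\partial_i$ has square zero, and $\rank\Gamma\le mN/2$.

By \eqref{eq:bil}, the restriction of $\Gamma$ to $\mathbb R^m\otimes W$ is a product of three maps. The outer two have ranks at least $m(N-1)$ and $m(N-\delta-1)$. The middle one is block diagonal of order $mR$, with blocks $\lambda_j(\gamma)$. It is invertible, since each $\lambda_j(\gamma)^2$ is a positive multiple of the identity. Sylvester's rank inequality gives
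\[
 N/2\ge(N-1)+(N-\delta-1)-R .
\]
Thus $R\ge3N/2-\delta-2$. Both claims follow from the bounds on $\delta$.
\end{proof}

\section{Division-Free Derivatives and Fast Polynomial Multiplication}

The divisions in \eqref{eq:three} can be removed by replacing $x_i$ with $x_i+t$ for a formal variable $t$, because the divisors become monic polynomials. This is a form of Strassen's elimination of divisions \cite{Strassen}, and by itself it loses a factor of order $n$. We avoid that loss by storing many coefficient vectors in the powers of the same $t$.

\begin{theorem}
\begin{enumerate}
\item[(a)] There is a linear program using only $+,-,\times$, valid for all inputs, with cost at most $(6+o(1))N$ and with $O(nN)$ operations in total.
\item[(b)] The minimal cost of a program using only $+$, $\times$ and positive constants is exactly $nN/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Split the variables into two blocks of nearly equal size, and shift one block after the other. Shifting a block of $k$ variables means solving \eqref{eq:task} in these variables for $2^{n-k}$ coefficient vectors at the same point. Put $m=k^2$. For all $T\subseteq[k]$, tabulate
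\[
 P_T(t)=\prod_{i\in T}(x_i+t),\qquad Q_T(t)=\prod_{i\in T}(1+x_it)^{-1}\bmod t^{m+k}.
\]
Each entry is obtained from one with a smaller $T$ by at most $m+k$ multiplications and no divisions. The tables cost $O(k^22^k)=o(N)$.

Process the coefficient vectors in groups $r^{(0)},\dots,r^{(m-1)}$, padding the last group with zeros. For a group, put $r_T(t)=\sum_jr_T^{(j)}t^j$ and proceed as follows.
\begin{enumerate}
\item Calculate all $r_T(t)P_T(t)$.
\item Apply $FMPD$ to get $b_S(t)=\sum_{T\supseteq S}r_T(t)P_T(t)$.
\item Calculate the exact quotients $\tilde d_S(t)=b_S(t)/P_S(t)$ from
\[
 t^{m+k-1-|S|}\tilde d_S(1/t)\equiv t^{m+k-1}b_S(1/t)\,Q_S(t)\pmod{t^{m+k}}.
\]
\item Calculate $d_S(t)=\sum_{T\supseteq S}(-t)^{|T\setminus S|}\tilde d_T(t)$ by Yates's algorithm.
\end{enumerate}
Steps 1--3 shift by $(x_i+t)_i$, and Step 4 shifts by $(-t,\dots,-t)$. So the coefficient of $t^j$ in $d_S(t)$ is the required derivative for $r^{(j)}$.

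Steps 2 and 4 use only $O(km2^k)$ additions and subtractions. By evaluation and interpolation at fixed points, each product in Step 1 costs at most $m+k$ multiplications, and each in Step 3 at most $2(m+k)$. These fixed linear maps take $m\log^{O(1)}m=O(km)$ free operations per product \cite{BCS}. One block therefore costs at most
\[
 \lceil2^{n-k}/m\rceil\cdot3(m+k)2^k+o(N)=(3+o(1))N
\]
and takes $O(nN)$ operations in total.

(b) Discard unused variables. Nothing cancels and the outputs have degree one in $r$, so in every product $gh$ one factor, say $g$, does not involve $r$. Write $g_{ij}$ for the part of degree $i$ in $x$ and degree $j$ in $r$. Then $(gh)_{11}=g_{00}h_{11}+g_{10}h_{01}$. By induction, each
\[
 (d_S)_{11}=\sum_{i\notin S}x_ir_{S\cup\{i\}}
\]
is a nonnegative combination of the terms $g_{10}h_{01}$, one for each counted multiplication. Such a term is a linear function of $x$ times a linear function of $r$. If all its monomials occur in $(d_S)_{11}$, it has at most one monomial. There are $nN/2$ different monomials $x_ir_T$ with $i\in T$ to produce, and Yates's algorithm attains this number.
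\end{proof}

The four steps in (a) are valid over every commutative ring. The algorithm of Cantor and Kaltofen \cite{CK} multiplies polynomials of degree $O(m)$ over any ring with $O(m\log m)$ multiplications and $O(m\log m\log\log m)$ additions and subtractions. Using it in Steps 1 and 3 gives all derivatives over any commutative ring with $O(2^n\log n)$ multiplications, every multiplication now being counted, and $O(n2^n)$ additions and subtractions.

\begin{thebibliography}{99}
\bibitem{ASU} A. V. Aho, K. Steiglitz and J. D. Ullman, Evaluating polynomials at fixed sets of points, \emph{SIAM J. Comput.} 4 (1975), 533--539.
\bibitem{ARS} R. P. Anstee, L. R\'onyai and A. Sali, Shattering news, \emph{Graphs Combin.} 18 (2002), 59--73.
\bibitem{Aronov} V. Aronov, Fast derivatives for multilinear polynomials, arXiv:1911.02235.
\bibitem{BF} J. Boyar and M. Find, Cancellation-free circuits: an approach for proving superlinear lower bounds for linear Boolean operators, arXiv:1207.5321.
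\bibitem{BCS} P. B\"urgisser, M. Clausen and M. A. Shokrollahi, \emph{Algebraic Complexity Theory}, Springer, 1997.
\bibitem{CK} D. G. Cantor and E. Kaltofen, On fast multiplication of polynomials over arbitrary algebras, \emph{Acta Inform.} 28 (1991), 693--701.
\bibitem{JL} L. de Jong and J. van Leeuwen, An improved bound on the number of multiplications and divisions necessary to evaluate a polynomial and all its derivatives, \emph{SIGACT News} 7 (1975).
\bibitem{LO} J. M. Landsberg and G. Ottaviani, New lower bounds for the border rank of matrix multiplication, \emph{Theory Comput.} 11 (2015), 285--298.
\bibitem{Luck} W. L\"uck, Approximating $L^2$-invariants by their finite-dimensional analogues, \emph{Geom. Funct. Anal.} 4 (1994), 455--481.
\bibitem{ST} M. Shaw and J. F. Traub, On the number of multiplications for the evaluation of a polynomial and all its derivatives, \emph{13th Annual Symposium on Switching and Automata Theory} (1972), 105--107.
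\bibitem{Strassen} V. Strassen, Vermeidung von Divisionen, \emph{J. Reine Angew. Math.} 264 (1973), 184--202.
\bibitem{Tomar} T. S. Tomar, Lower bounds for inner product and Kronecker powers: composite moduli, threshold gates, and linear circuits of every depth, arXiv:2612.00720.
\bibitem{Yates} F. Yates, \emph{The Design and Analysis of Factorial Experiments}, Imperial Bureau of Soil Science, 1937.
\end{thebibliography}

\end{document}
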